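# Positive-definite truncation as a ridge penalty: exact asymptotics for separable priors with Gaussian scale mixture entries

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a prior on $k\times k$ matrices with unit diagonal that draws the off-diagonal entries independently from $\pi$ and then conditions on positive-definiteness. It is known when this truncation is negligible. We determine its effect when it is not, for $\pi$ a centred Gaussian scale mixture. This class contains the Laplace, Student and horseshoe priors and their spike-and-slab versions. The law $\pi$ may depend on $k$, and needs neither log-concavity nor moments. We assume that it lies beyond the Wigner threshold in a non-degenerate way, and that an effective degree grows polynomially in $k$.

The truncation then acts as a ridge factor $e^{-k\beta\theta^2/2}$ on each entry, where $\beta$ solves one explicit scalar equation. We obtain the logarithm of the normalising constant to leading order. We show that the sparsity pattern is Erdős–Rényi with an explicit inclusion probability, up to a vanishing Kullback-Leibler divergence per edge. When the slab has a fixed shape on the Wigner scale, we also obtain the limiting margins in total variation, and the exact condition under which they are preserved. In particular, we find the whole lower-tail large deviation rate of the largest eigenvalue for zero-diagonal Wigner matrices with Gaussian scale mixture entries.

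***Keywords—*** Positive-definite matrix, separable prior, spike-and-slab, Wigner matrix, large deviations

&nbsp;

A common way to specify a prior on a correlation or partial correlation matrix $\Theta=(\theta_{ij})$ is to set $\theta_{ii}=1$, draw the $N=k(k-1)/2$ off-diagonal entries independently from a law $\pi$, and truncate. Writing $p$ for the untruncated law, the resulting PD-separable prior is

$$p^+(d\Theta)=\frac{\mathbb I(\Theta\succ0)\,p(d\Theta)}{c},\qquad c=\mathbb P_p(\Theta\succ0).$$

Any other fixed diagonal reduces to this one by scaling. Most shrinkage priors in use are Gaussian scale mixtures,

$$\pi=\int_{[0,\infty)}\mathcal N(0,s)\,\nu(ds),\tag{1}$$

where an atom of $\nu$ at zero gives a spike. We assume (1) throughout, and allow $\nu$ to depend on $k$.

Wang (2012, 2015) observed, for priors with exponential diagonals, that the truncation changes margins and inclusion probabilities. Carter and Rossell (2026) studied how to avoid this. For a unit diagonal, and under moment and sparsity conditions, they showed that $c\to1$ when $k\operatorname{Var}(\pi)$ stays below $1/4$ and that $c\to0$ when it stays above. They also noted that the margins may survive when $c\to0$, and argued that $p^+$ favours sparser graphs than $p$. This leaves three questions beyond the threshold: how small $c$ is, what the margin $\pi^+$ of $p^+$ is, and which prior on graphs one is really using. We answer these questions.

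The first is a large deviation problem in which a positive fraction of the eigenvalues must move. For Gaussian entries it can be treated through the explicit eigenvalue density (Ben Arous and Guionnet, 1997; Dean and Majumdar, 2008). For a flat density it amounts to the volume of the set of correlation matrices (Joe, 2006; Hansen, 2026). Neither method applies to general $\pi$. Augeri (2025) proved a large deviation principle for the spectrum of sparse matrices with bounded entries and vanishing edge density. For dense non-Gaussian matrices, Buc-d'Alché and Hiesmayr (2026) give a conjectural rate function near the Gaussian case. The results of Cook et al. (2023) and Venturelli et al. (2026) cover diluted Gaussian entries, but concern the opposite tail, where a single eigenvalue leaves the bulk.

The main difficulty is that, although $p^+$ is log-concave given the latent variances $s_{ij}$, these variances could organise themselves into blocks or hubs. In the dense regime such structures cost the same order of entropy as the truncation itself. Our main technical contribution rules them out. Lemma 2 shows, in a regularised model and for an arbitrary arrangement of the variances, that the matrix responds to a perturbation of one row with a gain of at most $1/2$. A Gaussian scale mixture amplifies that response by at most $3/2$. The product is below one, and this forces all rows to behave alike.

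The form of our answer is the one suggested by the expectation-consistent approximation of Opper and Winther (2005). The proof uses leave-one-out arguments in the style of Silverstein and Bai (1995), and the method of Chatterjee (2007) for deriving mean-field equations.

Section 1 evaluates $c$. Section 2 describes the latent variances and the margins under $p^+$. Section 3 gives the consequences for sparsity patterns. Proofs are deferred to the appendix.

**Notation.** Let $\mathbf s=(s_{ij})_{i<j}$ be the latent variances in (1), and $c_{\mathbf s}=\mathbb P_p(\Theta\succ0\mid\mathbf s)$. The sparsity pattern is $z_{ij}=\mathbb I(\theta_{ij}\ne0)$, its number of edges is $|z|$, and $c_z=\mathbb P_p(\Theta\succ0\mid z)$. TV and KL denote total variation distance and Kullback-Leibler divergence. We write $a\asymp b$ if $a/b$ is bounded away from $0$ and $\infty$. Limits are as $k\to\infty$.

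## 1 Evaluating $c$

For $\alpha\ge0$, define the ridge-tilted law $\pi_\alpha$ and its scaled variance by

$$\zeta(\alpha)=\int e^{-k\alpha\theta^2/2}\pi(d\theta),\qquad \pi_\alpha(d\theta)=\frac{e^{-k\alpha\theta^2/2}\pi(d\theta)}{\zeta(\alpha)},\qquad V(\alpha)=k\int\theta^2\pi_\alpha(d\theta).$$

Under this tilt the latent variance has law $\nu_\alpha(ds)=(1+k\alpha s)^{-1/2}\nu(ds)/\zeta(\alpha)$. The function $V$ is non-increasing, and

$$\alpha V(\alpha)=\int\frac{k\alpha s}{1+k\alpha s}\,\nu_\alpha(ds)<1.\tag{2}$$

The positive-definite cone enters through a curve that does not depend on $\pi$. For $y\in[1/2,1]$ let

$$v=3y-y^2-1,\qquad q=\frac{(2y-1)^2}{y^3},\qquad \alpha=\frac qv,\qquad \Xi=\log\frac y{\sqrt v}+\frac9{2y}-\frac{11}{4y^2}+\frac1{2y^3}-2.\tag{3}$$

All four quantities increase with $y$. Here $v$ runs from $1/4$ to $1$, both $q$ and $\alpha$ from $0$ to $1$, and $\Xi$ from $0$ to $1/4$. We regard $v,q,\Xi$ as functions of $\alpha$, and then $\Xi'(\alpha)=v(\alpha)/2$. Set

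$$\Phi(\pi)=\min_{0\le\alpha\le1}\{\log\zeta(\alpha)+\Xi(\alpha)\}.\tag{4}$$

The objective is convex. If $k\operatorname{Var}(\pi)>1/4$, its minimiser is the unique $\beta\in(0,1)$ such that

$$V(\beta)=v(\beta).\tag{5}$$

**Assumption A.** There are constants $\delta>0$ and $K>1$, and a sequence $\alpha_k\ge k^{\delta-1}$, such that $V(\alpha_k)\ge1/4+\delta$ and $V(K\alpha_k)\le1/4-\delta$ for all large $k$.

The assumption asks that $V$ cross the threshold $1/4$ at a definite scale. It implies $\beta\asymp\alpha_k$, so that $k\beta$, which acts as an effective degree, grows polynomially. By (2), the second inequality is automatic when $\alpha_k$ is bounded away from zero.

**Theorem 1.** *Under (1) and Assumption A,*

$$\log c=N\{\log\zeta(\beta)+\Xi(\beta)+o(\beta)\}.$$

Under Assumption A, $-\Phi(\pi)=\frac12\int_0^\beta(V-v)\,d\alpha$ is at least a constant times $\beta$. Hence $\log c\sim N\Phi(\pi)$. Taking entries of fixed shape gives the following.

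**Corollary 1.** *Let $\xi$ be a fixed centred Gaussian scale mixture with unit variance, possibly with an atom at zero. Let $W$ be symmetric with zero diagonal and independent off-diagonal entries distributed as $\xi/\sqrt k$. For every $0<x<2$,*

$$\lim_{k\to\infty}\frac2{k^2}\log\mathbb P(\lambda_{\max}(W)<x)=\min_{0\le\alpha\le1}\Big\{\log\mathbb E\,e^{-\alpha\xi^2/(2x^2)}+\Xi(\alpha)\Big\}.$$

Two special cases provide checks. For Gaussian $\xi$ and $x\uparrow2$, the rate for the log-probability is $-k^2(2-x)^3/24$ to leading order, which matches the left tail of the Tracy–Widom law. At the other end of the curve, $\Xi(1)=1/4$ matches the known log-volume of the correlation matrices.

## 2 Characterising $p^+$

The truncation tilts the law of each latent variance, but at leading order it creates no dependence among them.

**Theorem 2.** *Under (1) and Assumption A,*

$$KL\big(p^+(d\mathbf s)\,\|\,\nu_\beta^{\otimes N}\big)=o(N\beta).$$

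*Moreover, with $p^+$-probability tending to one,*

$$\log c_{\mathbf s}=N\,\Xi(\beta)-\frac12\sum_{i<j}\log(1+k\beta s_{ij})+o(N\beta).$$

For the entries themselves we use the scaling of Theorem 1 and Corollary 5 of Carter and Rossell (2026). Let $\xi$ be a fixed centred Gaussian scale mixture with no atom at zero, and for some $\delta>0$ let

$$\pi=(1-\eta)\delta_0+\eta\,\mathrm{Law}\big(\xi/\sqrt{k\eta}\big),\qquad k^{\delta-1}\le\eta=\eta_k\le1.\tag{6}$$

Then $k\operatorname{Var}(\pi)=\mathbb E\xi^2$. The choice $\eta=1$ gives continuous shrinkage priors.

**Theorem 3.** *Assume (6) with $1/4<\mathbb E\xi^2\le\infty$. Then Assumption A holds, $\beta\asymp\eta$, and*

$$\mathrm{TV}(\pi^+,\pi_\beta)=o(\eta).$$

*If also $\mathbb E\xi^2<\infty$, then $KL(p^+\|\pi_\beta^{\otimes N})=N\{q(\beta)/2-\Xi(\beta)+o(\eta)\}$.*

The quantity $q(\beta)/2-\Xi(\beta)=\frac12\int_0^\beta\{v(\beta)-v(\alpha)\}\,d\alpha$ is positive. For fixed $\eta$, the divergence of the entries from the tilted product law is therefore of order $k^2$, although that of their latent variances is $o(k^2)$. When $\eta\to0$ this quantity is $o(\eta)$, and the divergence per non-zero entry vanishes.

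**Corollary 2.** *Under (6), $\mathrm{TV}(\pi^+,\pi)=o(\eta)$ if and only if $\mathbb E\xi^2\le1/4$.*

## 3 Sparse matrices

Let $\pi=(1-\eta)\delta_0+\eta p_s$, where $\eta<1$ and the slab density $p_s$ is a Gaussian scale mixture. Both may depend on $k$. The inclusion probability $\eta_\beta$ of the tilted law satisfies

$$\frac{\eta_\beta}{1-\eta_\beta}=\frac\eta{1-\eta}\int e^{-k\beta\theta^2/2}p_s(\theta)\,d\theta.$$

**Corollary 3.** *Under Assumption A,*

$$KL\big(p^+(z)\,\|\,\mathrm{Bern}(\eta_\beta)^{\otimes N}\big)=o(N\eta_\beta),\qquad \mathbb P_{p^+}(\theta_{12}\ne0)\sim\eta_\beta.$$

*If $p_s=\mathcal N(0,\sigma^2)$, then with $p^+$-probability tending to one,*

$$\log c_z=N\,\Xi(\beta)-\frac{|z|}2\log(1+k\beta\sigma^2)+o(N\beta).$$

Since the distortion is explicit, one can correct for it when setting the prior.

**Example 1.** Suppose that we want the truncated prior to have a fixed inclusion probability $\eta_+\in(0,1)$ and slab $\mathcal N(0,\sigma_+^2)$, with $v=k\eta_+\sigma_+^2\in(1/4,1)$ fixed. Let $q$ be the value paired with $v$ in (3). If $q<\eta_+$, Theorem 3 shows that the target is attained in the limit by

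$$\sigma^2=\frac{\sigma_+^2}{1-q/\eta_+},\qquad \frac\eta{1-\eta}=\frac{\eta_+}{1-\eta_+}\,\frac\sigma{\sigma_+}.$$

For $\eta_+=1/2$ and $\sigma_+^2=10/(9k)$ we get $y=2/3$ and $q=3/8$. One must then set $\eta=2/3$ and $\sigma^2=4\sigma_+^2$.

**Example 2.** Assumption A also holds far from the scaling (6). Keep $\eta$ and the slab $\mathcal N(0,\sigma^2)$ fixed, and let $\kappa=\eta/\{(1-\eta)\sigma\}$. For $\alpha\asymp k^{-1/3}$ we have $V(\alpha)\sim\kappa k^{-1/2}\alpha^{-3/2}$. Hence $\mathbb P_{p^+}(\theta_{12}\neq0)\sim(\kappa/2)^{2/3}k^{-1/3}$.

## 4 Discussion

For the priors considered here, interpretability does not require $c\approx1$. Beyond the Wigner threshold, equation (5) gives the additional shrinkage that the truncation imposes. The same curve (3) serves for all Gaussian scale mixtures, dense or sparse.

The results have limits. They concern fixed diagonals and polynomially growing effective degrees. They do not cover asymmetric or non-local slabs, which are not of the form (1). The shape of the truncated slab is proved only under (6), although its inclusion probability is obtained under Assumption A alone. Finally, the formula for $c_z$ is a leading-order statement about graphs that are typical under the prior. It does not control posterior odds between two graphs that differ in one edge.

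# Appendix

## A Section 1 proofs

### A.1 An auxiliary model

We first solve a model with a random diagonal, in which each row is conditionally Gaussian. Direct calculation from (3) gives

$$1-q=\frac{(1-y)v}{y^3},\qquad \frac{\mathrm d\log v}{\mathrm d\log q}=\frac{y(2y-1)}v,\qquad \mathrm d\Xi=\tfrac12(\mathrm dq-q\,\mathrm d\log v).\tag{7}$$

Take a point of the curve with $y\in(1/2,1)$, possibly depending on $k$. Put $\mu=kq$ and $d=kqv$, so that $d\le\mu\le4d$. Assume $d\ge k^\delta$ for some $\delta>0$. Let $\rho$ be a probability measure on $(0,\infty)$ with

$$\int\frac s{s+d}\,\rho(ds)=q.\tag{8}$$

Fix $m\in\{1,3/2\}$ and a small $\epsilon>0$. The case $m=3/2$ is needed only for Theorem 2. Let $r=\lceil\epsilon d\rceil$ and $n=k+r$, and define

$$\mathcal Z_{\mathbf s}=\int_{\Theta\succ0}\det(\Theta/\mu)^{\frac{r-1}2}e^{-\frac12\operatorname{tr}(\Theta-\mu I)}\prod_{i<j}\sqrt{1+s_{ij}/d}\;\mathcal N(\theta_{ij};0,s_{ij})\,d\Theta,\qquad L(\rho)=\log\int\mathcal Z_{\mathbf s}^m\,\rho^{\otimes N}(d\mathbf s).$$

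The integral defining $\mathcal Z_{\mathbf s}$ includes the diagonal entries.

Draw $\mathbf s$ with density proportional to $\mathcal Z_{\mathbf s}^m$ with respect to $\rho^{\otimes N}$, and put $a_{ij}=1/s_{ij}$, $a_{ii}=0$. Given $\mathbf s$, draw $g_1,\dots,g_k\in\mathbb R^n$ with density proportional to

$$\exp\Big\{-\frac12\sum_i|g_i|^2-\frac12\sum_{i<j}a_{ij}(g_i^Tg_j)^2\Big\}.$$

Let $G=(g_1,\dots,g_k)$, $\Theta=G^TG$ and $\Sigma=\Theta^{-1}$. By the Wishart formula, $\Theta$ given $\mathbf s$ has density proportional to the integrand of $\mathcal Z_{\mathbf s}$. We write $\langle\cdot\rangle$ for expectation given $\mathbf s$. The joint law is invariant under permutations of the indices.

For $\lambda\in[0,\infty)^k$, viewed also as a diagonal matrix, set

$$P_\lambda=(I_n+G\lambda G^T)^{-1},\qquad Q_\lambda=(I_k+\lambda^{1/2}\Theta\lambda^{1/2})^{-1}.$$

A superscript $(j)$ means that $\lambda_j$ is set to zero. Define

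$$\tau_j(\lambda)=g_j^TP_\lambda^{(j)}g_j,\qquad t_j(\lambda)=\exp\langle\log\tau_j(\lambda)\rangle,\qquad q_j(\lambda)=\frac1{1+\lambda_j\tau_j(\lambda)}.$$

The Sherman–Morrison formula gives

$$Q_{jj}=q_j,\qquad Pg_j=q_jP^{(j)}g_j,\qquad \operatorname{tr}P=r+\sum_jq_j,\qquad 1/\Sigma_{jj}\le\tau_j\le\theta_{jj}.\tag{9}$$

When $\lambda$ is the $i$th row of $a$, we write $M_i$, $\tau_{ij}$ and $t_{ij}$ for $P_\lambda$, $\tau_j(\lambda)$ and $t_j(\lambda)$, where $j\ne i$. Given all other variables, $g_i\sim\mathcal N(0,M_i)$. We have $M_i\preceq I$, and $M_i$ acts as the identity on the orthogonal complement of the other vectors. Hence $\theta_{ii}$ is stochastically smaller than $\chi^2_n$, and $1/\Sigma_{ii}\sim\chi^2_{r+1}$. In particular $r/2\le t_j(\lambda)\le n$.

We use the following conventions.

- An event holds with overwhelming probability (w.o.p.) if its failure probability is smaller than every negative power of $k$. Estimates on random quantities are meant w.o.p.
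- $X=\tilde O(Y)$ means that $|X|\le k^{\epsilon'}Y$ w.o.p. for every $\epsilon'>0$.
- Estimates are uniform in the indices, in $\rho$ and in deterministic $\lambda$. Constants may depend on $\epsilon$.
- The symbol $\omega$ denotes a number that depends only on $\epsilon$ and tends to zero with it. It may change from one occurrence to the next.

**Proposition 1.** *For small fixed $\epsilon$ and large $k$:*

*(i) w.o.p., $|t_{ij}/d-1|\le\omega$ and $|\theta_{ii}/\mu-1|\le\omega$ for all $i\ne j$;*

*(ii) $|L(\rho)-mN\Xi|\le\omega kd$.*

The proof occupies A.2–A.6.

### A.2 Basic estimates

Define

$$f_\tau(s)=\Big(\frac{1+s/d}{1+s/\tau}\Big)^{1/2},\qquad \psi(\tau)=\int\frac s{s+\tau}\,\rho_\tau(ds),\qquad \Lambda(\tau)=\frac{1-\psi(\tau)}{\tau\psi(\tau)},$$

where $\rho_\tau$ is the probability measure proportional to $f_\tau^m\rho$. Thus $\psi(d)=q$. With $B=s/(s+\tau)$ under $\rho_\tau$,

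$$\frac{\mathrm d\psi}{\mathrm d\log\tau}=-\psi(1-\psi)+(1+m/2)\operatorname{Var}B.$$

Since $0\le\operatorname{Var}B\le\psi(1-\psi)$, we obtain

$$-1\le\frac{\mathrm d\log\psi}{\mathrm d\log\tau}\le\frac34(1-\psi),\qquad 0\le-\frac{\mathrm d\log\Lambda}{\mathrm d\log\tau}\le1+\frac m2\le\frac74.\tag{10}$$

Let $\mathcal F_{ij}$ be generated by all variables except $g_i$ and $s_{ij}$. It determines $\tau_{ij}$. Put

$$B_{ij}=\frac{s_{ij}}{s_{ij}+\tau_{ij}},\qquad \hat B_{ij}=\mathbb E[B_{ij}\mid\mathcal F_{ij}],\qquad \Delta_{ij}=r^{-1/2}+|\log(\tau_{ij}/t_{ij})|.$$

**Lemma 1.**

*(i) There are constants $c_0,C>0$ such that $\big\langle\exp\{c_0\sqrt r\,|\log(\tau_j(\lambda)/t_j(\lambda))|\}\big\rangle\le C$ for every $\mathbf s$, $\lambda$ and $j$.*

*(ii) Almost surely, $\hat B_{ij}=\psi(\tau_{ij})e^{O(\Delta_{ij})}$.*

*(iii) There is $C_0\ge1$ such that w.o.p. $\max_j\langle\theta_{jj}\rangle\le C_0d$.*

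*Proof.* (i) The Brascamp–Lieb (1976) inequality states that $\operatorname{Var}F\le\mathbb E[\nabla F^T(\nabla^2U)^{-1}\nabla F]$ under a density $e^{-U}$ with $\nabla^2U\succ0$ on a convex domain. Keeping only the Hessian of the log-determinant term gives

$$\operatorname{Var}(F\mid\mathbf s)\le\frac2{r-1}\big\langle\|\Theta^{1/2}\,\nabla F\,\Theta^{1/2}\|_F^2\big\rangle.$$

Now $\tau_j=\min\{x^T\Theta x+\sum_{l\ne j}x_l^2/\lambda_l:x_j=1\}$. Its gradient is $xx^T$ at the minimiser, and $\|\Theta^{1/2}xx^T\Theta^{1/2}\|_F=x^T\Theta x\le\tau_j$. So the gradient of $\log\tau_j$ has norm at most one in this Poincaré inequality. Such a function has exponential moments at the scale of the square root of the Poincaré constant (Ledoux, 2001, Section 3.1).

(ii) Integrating out $g_i$ produces $(\det M_i)^{1/2}$. The integrand of $\mathcal Z_{\mathbf s}$ then depends on $s_{ij}$ only through the factor $f_{\tau_{ij}}(s_{ij})$. So if $\mathbf s'$ is obtained by changing $s_{ij}$ to $s'$,

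$$\mathcal Z_{\mathbf s'}/\mathcal Z_{\mathbf s}=\big\langle f_{\tau_{ij}}(s')/f_{\tau_{ij}}(s_{ij})\big\rangle.\tag{11}$$

The function $\log f_\tau(s)$ is $\frac12$-Lipschitz in $\log\tau$. By (i), the ratio (11) equals $e^{O(r^{-1/2})}f_{t_{ij}}(s')/f_{t_{ij}}(s_{ij})$, uniformly in $s'$. In particular $\mathcal Z_{\mathbf s}$ is bounded in $\mathbf s$ for fixed $k$, so $L(\rho)$ is finite. The law of $s_{ij}$ given $\mathcal F_{ij}$ is proportional to $f_{\tau_{ij}}(s')\mathcal Z_{\mathbf s'}^{m-1}\rho(ds')$. It therefore has density $e^{O(\Delta_{ij})}$ with respect to $\rho_{\tau_{ij}}$.

(iii) Let $T=\operatorname{tr}M_1=r+1+\sum_{j\ge2}B_{1j}$ and $p=\lfloor d^{1/3}\rfloor$. Setting $a_{1j}=0$ gives an $\mathcal F_{1j}$-measurable value of $T$ that lies in $[T,T+1]$. Hence

$$\mathbb ET^p\le\mathbb E\Big[(T+1)^{p-1}\Big(r+1+\sum_j\hat B_{1j}\Big)\Big].$$

Since $(1+1/T)^p\le2$, Hölder's inequality gives $\|T\|_p\le2(r+1+k\|\hat B_{12}\|_p)$. By (ii), (9) and (10),

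$$\hat B_{12}\le q\,e^{C\Delta_{12}}\{(\theta_{22}/d)^{3/4}+d\,\Sigma_{22}\}.$$

The $L^{4p}$ norms of $e^{C\Delta_{12}}$ and $d\,\Sigma_{22}$ are bounded. Gaussian integration by parts gives $\|\theta_{22}\|_p\le\|T\|_p+2p$. Hölder's inequality with exponents $4p$ and $4p/3$ now yields

$$\|T\|_p\le Cd\{1+(\|T\|_p/d)^{3/4}\}.$$

So $\|T\|_p$ and $\|\theta_{22}\|_p$ are $O(d)$. Jensen's and Markov's inequalities complete the proof. ∎

Call $\mathbf s$ *regular* if it satisfies the bound in (iii). Given a regular $\mathbf s$, w.o.p. every $\tau_j(\lambda)$ lies in $[r/2,2C_0d]$, simultaneously for all $\lambda$, by (9).

Suppose that a matrix $D$ with $\|D\|\le1$ and a vector $h$ do not depend on $g_j$. Gaussian concentration gives $g_j^TDg_j=\operatorname{tr}(DM_j)+\tilde O(\sqrt{\operatorname{tr}M_j})$. Taking $D=I$ shows that $\operatorname{tr}M_j=O(d)$. Therefore

$$g_j^TDg_j=\operatorname{tr}(DM_j)+\tilde O(\sqrt d),\qquad g_j^Th=\tilde O(|h|).\tag{12}$$

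Changing one coordinate of $\lambda$ changes $P_\lambda$ by at most one in trace norm. Hence

$$\tau_j(\lambda)=t_j(\lambda)+o(d)=\operatorname{tr}(P_\lambda M_j)+o(d),\qquad t_{ij}=t_{ji}+o(d).\tag{13}$$

For $j\ne l$ let $P'=P^{(j)(l)}$ and $\gamma_{jl}=g_j^TP'g_l=\tilde O(\sqrt d)$. Then

$$P^{(l)}g_l=P'g_l-\frac{\lambda_j\gamma_{jl}}{1+\lambda_jg_j^TP'g_j}\,P'g_j,$$

and the fraction is $\tilde O(d^{-1/2})$. Consequently

$$|P^{(l)}g_l-P'g_l|=\tilde O(1),\qquad \tau_l=g_l^TP'g_l+\tilde O(1),\qquad g_j^TPg_l=(1+o(1))\,q_jq_l\gamma_{jl}.\tag{14}$$

Such estimates may be used inside expectations below. Indeed, each quantity involved, divided by its stated order, is bounded by a fixed power of $k+\max_j(\theta_{jj}+\Sigma_{jj})$. The fixed moments of this bound are polynomial in $k$.

### A.3 The stability inequality

Write $w_j=q_j(1-q_j)$, $\bar q_j=1/(1+\lambda_jt_j)$ and $\bar w_j=\bar q_j(1-\bar q_j)$.

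**Lemma 2.** *Let $\mathbf s$ be regular, and let $\lambda$ be deterministic with all $\lambda_j\asymp\Lambda(d)$. Then, uniformly over $x\in[0,\infty)^k$,*

$$\mathcal Q:=\sum_{j\ne l}x_jx_l\langle Q_{jl}^2\rangle\le\big(\tfrac12+o(1)\big)\,\mathcal W,\qquad \mathcal W:=\sum_j\bar w_jx_j^2.$$

*Proof.* Put $b_j=x_j\bar w_j/t_j=x_j\lambda_j\bar q_j^2$. Since $\bar q_j\asymp q$, we have $\sum_j\bar w_j=O(d)$. It follows that

$$d\Big(\sum_jb_j\Big)^2=O(\mathcal W),\qquad d\sum_jb_j^2=o(\mathcal W).$$

So in a sum weighted by $b_jb_l$, errors $o(d)$ in every term contribute $o(\mathcal W)$, and so do diagonal terms of size $O(d)$.

Let $\Gamma=G^TPG$, so that $I-Q=\lambda^{1/2}\Gamma\lambda^{1/2}$. Define

$$e_{jl}=\langle\operatorname{tr}(M_jPM_l)\rangle,\qquad \kappa_{jl}=\frac1{s_{jl}+t_{jl}},\qquad Y=\sum_jb_jM_j.$$

The matrix $e$ is positive semidefinite, being an average of Gram matrices. Its entries are $O(d)$, and $e_{jj}\le t_j+o(d)$ by (13). Also $\kappa_{jl}=O(1/d)$.

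*Step 1: expanding $\mathcal Q$.* By (14), $\mathcal Q=\sum_{j\ne l}b_jb_l\langle\gamma_{jl}^2\rangle+o(\mathcal W)$. Integrating over $g_j$ gives

$$\langle\gamma_{jl}^2\rangle=\langle g_l^TP'M_jP'g_l\rangle.\tag{15}$$

With $M'=M_j^{(l)}$ we have $M_j=M'-M'g_lg_l^TM'/(s_{jl}+\tau_{jl})$. Neither $M'$ nor $P'$ depends on $g_l$. So (12) and Jensen's inequality give

$$\langle\gamma_{jl}^2\rangle\le\langle\operatorname{tr}(PM_jPM_l)\rangle-\kappa_{jl}e_{jl}^2+o(d).$$

Sum this bound and use $\operatorname{tr}(PYPY)=\operatorname{tr}(YPY)-\operatorname{tr}(PY(I-P)Y)$. The result is

$$\mathcal Q\le\sum_{j\ne l}b_jb_l\,e_{jl}(1-\kappa_{jl}e_{jl})-\langle\operatorname{tr}(PY(I-P)Y)\rangle+o(\mathcal W).\tag{16}$$

*Step 2: the first term of (16) is at most $\mathcal W+o(\mathcal W)$.* By the Schur product theorem, the matrix

$$H_{jl}=\frac{(r-1)\langle\Sigma_{jl}\Gamma_{jl}\rangle}{\bar q_j\bar q_l}$$

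is positive semidefinite. Since $(r-1)\Sigma_{jj}=1+o(1)$ and $\Gamma_{jj}=q_j\tau_j$, we have $H_{jj}=(1+o(1))\,t_j/\bar q_j$.

For $j\ne l$, integrate by parts in $\theta_{jl}$. The density vanishes on the boundary of the cone, and $\partial\Gamma_{jl}/\partial\theta_{jl}=q_jq_l+Q_{jl}^2=(1+o(1))\bar q_j\bar q_l$. Therefore

$$(r-1)\langle\Sigma_{jl}\Gamma_{jl}\rangle=a_{jl}\langle\theta_{jl}\Gamma_{jl}\rangle-(1+o(1))\,\bar q_j\bar q_l.$$

Next integrate by parts in the Gaussian vector $g_j$, using $a_{jl}M_jg_l=M'g_l/(s_{jl}+\tau_{jl})$:

$$a_{jl}\langle\theta_{jl}\Gamma_{jl}\rangle=\Big\langle\frac{g_l^TM'\,\nabla_{g_j}\Gamma_{jl}}{s_{jl}+\tau_{jl}}\Big\rangle.$$

By (9) and (14),

$$\nabla_{g_j}\Gamma_{jl}=q_jPg_l-\lambda_j\Gamma_{jl}Pg_j=q_jq_l\{P'g_l+\tilde O(1)\},$$

where the error is in Euclidean norm. Applying (12) gives $H_{jl}=\kappa_{jl}e_{jl}-1+o(1)$.

A second use of the Schur product theorem gives $\sum_{j,l}b_jb_le_{jl}H_{jl}\ge0$. Since $b_j^2t_j^2/\bar q_j\le x_j^2\bar w_j$, we conclude that

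$$\sum_{j\ne l}b_jb_l\,e_{jl}(1-\kappa_{jl}e_{jl})\le\sum_j\frac{b_j^2t_j^2}{\bar q_j}+o(\mathcal W)\le\mathcal W+o(\mathcal W).\tag{17}$$

*Step 3: a lower bound on the subtracted term.* Let $A=G\lambda^{1/2}$ and $X=\operatorname{diag}(x)$. Then $I-P=AQA^T$, $A^TPA=I-Q$ and $PA=AQ$. Set

$$U_1=Q^{1/2}A^TYP^{1/2},\qquad U_2=Q^{1/2}XA^TP^{1/2}.$$

We have $\|U_1\|_F^2=\operatorname{tr}(PY(I-P)Y)$ and $\|U_2\|_F^2=\operatorname{tr}(QX(I-Q)X)$. The latter has mean $\mathcal W-\mathcal Q+o(\mathcal W)$. Further,

$$\operatorname{tr}(U_1U_2^T)=\sum_lx_l\lambda_l\,g_l^TPYPg_l=\sum_{j,l}b_j\,x_l\lambda_lq_l^2\,g_l^TP^{(l)}M_jP^{(l)}g_l.$$

By (14) and (15), this has mean $\mathcal Q+o(\mathcal W)$. From $\|U_1-U_2\|_F^2\ge0$ we obtain

$$\langle\operatorname{tr}(PY(I-P)Y)\rangle\ge3\mathcal Q-\mathcal W-o(\mathcal W).$$

Together with (16) and (17), this gives $4\mathcal Q\le2\mathcal W+o(\mathcal W)$. ∎

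### A.4 Averaging the variances in one row

Put $t_{ii}=d$, and define $\lambda^i\in(0,\infty)^k$ by $\lambda^i_j=\Lambda(t_{ij})$.

**Lemma 3.** *Let $\|D\|\le1$, where $D$ depends neither on $g_i$ nor on the variances in row $i$. Then w.o.p. $\operatorname{tr}\{D(M_i-P_{\lambda^i})\}=o(d)$.*

*Proof.* For $j\ne i$ let $\psi_j=\psi(\tau_{ij})$ and $\tilde\lambda_j=\Lambda(\tau_{ij})$, and let $\tilde\lambda_i=0$. Put $\tilde P=P_{\tilde\lambda}$ and $X=\operatorname{tr}\{D(M_i-\tilde P)\}$. By (9), $\operatorname{tr}\tilde P=O(d)$, so $X=O(d)$.

If all coordinates of $\lambda$ change by factors within $e^{\pm u}$, then $P_\lambda$ changes by at most the same factors in the semidefinite order. By (13), $\tilde P-P_{\lambda^i}$ therefore has trace norm $o(d)$. It suffices to prove that $X=\tilde O(\sqrt d)$.

The resolvent identity and (9) give

$$X=\sum_{j\ne i}(B_{ij}-\psi_j)F_j,\qquad F_j=\frac{q_j(\tilde\lambda)}{\psi_j\tau_{ij}}\;g_j^TM_i^{(j)}D\tilde P^{(j)}g_j=O(1).$$

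Let $X_j^0$ and $F_j^0$ be the values of $X$ and $F_j$ when $a_{ij}$ is set to zero. They are $\mathcal F_{ij}$-measurable. By (14), this operation changes each $\tau_{il}$ by $\tilde O(1)$. By (10), it changes each $\tilde\lambda_l$ by a factor $1+\tilde O(1/d)$. Hence $X-X_j^0=\tilde O(1)$ and $F_j-F_j^0=\tilde O(1/d)$.

Since $B_{ij}-\hat B_{ij}$ is centred given $\mathcal F_{ij}$, for each fixed integer $p\ge1$ we have

$$\mathbb EX^{2p}=\sum_j\mathbb E\big[(B_{ij}-\hat B_{ij})\{F_jX^{2p-1}-F_j^0(X_j^0)^{2p-1}\}\big]+\sum_j\mathbb E\big[(\hat B_{ij}-\psi_j)F_jX^{2p-1}\big].$$

Here $\sum_j(B_{ij}+\hat B_{ij}+\psi_j)=O(d)$, and Lemma 1 gives $\hat B_{ij}-\psi_j=\tilde O(\psi_j/\sqrt d)$. Thus

$$\mathbb EX^{2p}\le k^{o(1)}\big\{d\,\mathbb E(1+|X|)^{2p-2}+\sqrt d\,\mathbb E(1+|X|)^{2p-1}\big\}.$$

It follows that $\|X\|_{2p}\le k^{o(1)}\sqrt d$ for every $p$. ∎

### A.5 Proof of Proposition 1(i)

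*Step 1: all rows are alike.* Take $D=M_l^{(i)}$ in Lemma 3. By (13), w.o.p.

$$t_l(\lambda^i)=t_{il}+o(d)\quad\text{for all }l\ne i.\tag{18}$$

Fix a regular $\mathbf s$ that satisfies (18). Let $\chi$ be smooth, non-decreasing and 1-Lipschitz, equal to the identity on $[\log(r/2),\log(C_0d)]$, and with range within distance one of that interval. Define $\mathcal T:\mathbb R^k\to\mathbb R^k$ by

$$\mathcal T_j(h)=\log t_j(\lambda(h)),\qquad \lambda(h)_l=\Lambda(e^{\chi(h_l)}).$$

For $l\ne j$ we have $\partial\log\tau_j/\partial\log\lambda_l=-Q_{jl}^2/w_j\in[-1,0]$, and $\tau_j$ does not depend on $\lambda_j$. By (10), the Jacobian of $\mathcal T$ has zero diagonal and entries

$$0\le\partial_l\mathcal T_j\le\big(\tfrac74+o(1)\big)\langle Q_{jl}^2\rangle/\bar w_j+k^{-2}.$$

The weights $\bar w_j$ are within constant factors of each other. By Lemma 2, the Jacobian has norm at most $7/8+o(1)$ on $\ell^2(\bar w)$. So $(I-\nabla\mathcal T(h))^{-1}$ has bounded Euclidean norm, uniformly in $h$.

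Hadamard's (1906) theorem states that a $C^1$ map of $\mathbb R^k$ whose inverse Jacobian has norm at most $C$ everywhere is a bijection with $C$-Lipschitz inverse. Apply it to $h\mapsto h-\mathcal T(h)$. By (18), the vectors $h^i=(\log t_{ij})_j$ satisfy $|h^i-\mathcal T(h^i)|=o(\sqrt k)$. Hence $|h^i-h^{i'}|=o(\sqrt k)$ for all $i,i'$.

In particular, the coordinate means of all the $h^i$ equal a common value $\log\tau_*$ up to $o(1)$. By the symmetry in (13), every coordinate of $k^{-1}\sum_ih^i$ is then $\log\tau_*+o(1)$. Each $h^i$ is within $o(\sqrt k)$ of this average, so

$$\sum_j|\log(t_{ij}/\tau_*)|=o(k)\quad\text{for every }i.$$

For scalar $u\in[0,\infty]$, write $P_u$ for $P_\lambda$ with all $\lambda_j=u$. Let $\Lambda_*=\Lambda(\tau_*)$ and $P_*=P_{\Lambda_*}$. The trace norm of $\partial P_\lambda/\partial\log\lambda_j$ is $\lambda_j|Pg_j|^2\le w_j$, which is $O(d/k)$ when $\lambda_j\asymp\Lambda(d)$. Hence $P_{\lambda^i}-P_*$ has trace norm $o(d)$. For $D$ as in Lemma 3, we obtain

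$$\operatorname{tr}(DM_i)=\operatorname{tr}(DP_*)+o(d).\tag{19}$$

*Step 2: a closed equation.* Let $\phi(u)=\operatorname{tr}(P_uP_*)$. We claim that, uniformly in $i$ and $u$,

$$g_i^TP_u^{(i)}g_i=\phi(u)+o(d),\qquad \operatorname{tr}(P_uM_i)=\phi(u)+o(d).\tag{20}$$

Choose $0=u_0<\dots<u_k=\infty$ so that $\operatorname{tr}(P_u^{(i)}P_{\Lambda(d)}^{(i)})$ falls by equal amounts between consecutive points. These points depend only on $(g_l)_{l\ne i}$, so (12) and (19) prove (20) at each of them. All three functions in (20) are non-increasing. Since $P_*\preceq CP_{\Lambda(d)}$, the function $\phi$ changes by $O(1)$ between consecutive points. This proves the claim.

By (13) and (19), $t_{ij}=\operatorname{tr}(P_*M_j)+o(d)$, which is $\phi(\Lambda_*)+o(d)$ by (20). Using also $u=0$ in (20), we get for all $i\neq j$

$$t_{ij}=\tau_*+o(d),\qquad \operatorname{tr}P_*^2=\tau_*+o(d),\qquad \theta_{ii}=\operatorname{tr}P_*+o(d).\tag{21}$$

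Define $\hat q=(\operatorname{tr}P_*-r)/k$ and $\hat v=\tau_*/(k\hat q)$. By (9) and (20), $\hat q\sim\psi(\tau_*)$ and $1-\hat q\sim1-\psi(\tau_*)$. The same equations give, uniformly in $u$,

$$\operatorname{tr}P_u-r\sim\frac k{1+u\phi(u)}.$$

Combine this with the identity $uP_u-\Lambda_*P_*=(u-\Lambda_*)P_uP_*$. Writing $\phi=\phi(u)$, we find that uniformly in $0<u<\infty$,

$$\Big\{\phi-r+\frac{\Lambda_*(\phi(0)-\phi)}u\Big\}(1+u\phi)=k(1+o(1)).$$

By Cauchy–Schwarz, the left side is at least

$$\Big\{\sqrt{\phi-r}+\sqrt{\Lambda_*\phi\,(\phi(0)-\phi)}\Big\}^2,$$

with equality when $u^2\phi(\phi-r)=\Lambda_*(\phi(0)-\phi)$. Equality occurs at some $u$. Indeed, for fixed $G$, $\phi(0)-\phi$ has order $u$ near zero and $\phi-r$ has order $1/u$ at infinity. Moreover $\phi$ takes every value in $(r,\phi(0))$. Substituting $\phi=r+k\hat qx$ gives

$$\max_{0\le x\le1}\bigg\{\sqrt{\hat qx}+\sqrt{\frac{1-\hat q}{\hat v}\Big(x+\frac r{k\hat q}\Big)(1-x)}\bigg\}=1+o(1).\tag{22}$$

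The eigenvalues of $P_*$ lie in $[0,1]$ and $r$ of them equal one, so we also have

$$r+k\hat q^2\le\operatorname{tr}P_*^2\le r+k\hat q.\tag{23}$$

*Step 3: solving the equation.* If $\tau_*\le d$, then (10) gives $k\psi(\tau_*)\ge d(\epsilon/2)^{3/4}$. If $\tau_*>d$, then (23) gives $k\hat q\ge d/2$. In both cases $r/(k\hat q)\le\omega$.

Consider (22) with $r/(k\hat q)$ and the error set to zero. Suppose $\hat q<1$, and let $\hat y$ be the parameter of $\hat q$ in (3). If $(1-\hat q)/\hat v=(1-\hat y)/\hat y^3$, the concave function being maximised has value one and derivative zero at $x=\hat y$. A larger coefficient gives a maximum above one, and a smaller coefficient gives a maximum below one. By (7), the only solution is $\hat v=v[\hat q]$, where $v[\cdot]$ denotes $v$ as a function of $q$. If $\hat q=1$, the limiting form of (23) gives $\hat v=1=v[1]$.

By compactness, (22) and (23) therefore imply $|\hat v-v[\hat q]|\le\omega$ for large $k$. That is,

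$$|\log\tau_*-J(\log\tau_*)|\le\omega,\qquad J(\log\tau):=\log\{k\,\psi(\tau)\,v[\psi(\tau)]\}.$$

The map $J$ fixes $\log d$. Let $\tilde y$ be the parameter of $\psi(\tau)$, and put $x=1/\tilde y-1\in[0,1]$. By (7) and (10),

$$J'\le\frac34\,\frac{(1-\tilde y)(\tilde y^2+2\tilde y-1)}{\tilde y^3}=\frac34\,x(2-x^2)\le\sqrt{2/3}<1.$$

Hence $|\tau_*/d-1|\le\omega$, and so $|k\hat q/\mu-1|\le\omega$. Together with (21), this proves (i). ∎

### A.6 Proof of Proposition 1(ii)

*Step 1: reduction to Gaussian entries.* Define $s_0$ by $s_0/(s_0+d)=q$, and let $\rho^u=(1-u)\rho+u\delta_{s_0}$ for $0\le u\le1$. Every $\rho^u$ satisfies (8), so part (i) applies along the whole path. With $\mathbf s'$ obtained by changing $s_{12}$ to $s'$,

$$\frac{\mathrm d}{\mathrm du}L(\rho^u)=N\,\mathbb E\bigg[\frac{\int\mathcal Z_{\mathbf s'}^m\,(\delta_{s_0}-\rho)(ds')}{\int\mathcal Z_{\mathbf s'}^m\,\rho^u(ds')}\bigg].$$

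By (11), $\mathcal Z_{\mathbf s'}$ is proportional to the mean of $f_{\tau_{12}}(s')$ under $\langle\cdot\rangle$ reweighted by $1/f_{\tau_{12}}(s_{12})$. Since $f_\tau(s)=\{1+\frac s{s+d}(d/\tau-1)\}^{-1/2}$, we have

$$|f_\tau(s)-1|\le\frac s{s+d}\,\Big|\frac\tau d-\frac d\tau\Big|.$$

On the event $|t_{12}/d-1|\le\omega$, Lemma 1(i) shows that the reweighted mean is within $\omega s'/(s'+d)$ of one. By (8), the ratio in the derivative is then at most $\omega q$ in absolute value. Off this event it is polynomially bounded, by (11). Hence

$$|L(\rho)-L(\delta_{s_0})|\le\omega kd.\tag{24}$$

*Step 2: comparison with a fixed diagonal.* Let $W$ be symmetric with zero diagonal and independent $\mathcal N(0,s_{ij})$ entries. Define

$$\hat c_{\mathbf s}(x)=\mathbb P(x\mu I+W\succ0)\prod_{i<j}\sqrt{1+s_{ij}/d}.$$

Restrict the integral $\mathcal Z_{\mathbf s}$ to matrices with $x\mu I+W\succ0$ and all $\theta_{ii}\in[(x+\epsilon)\mu,(x+\epsilon)\mu+1]$. On this set $\det(\Theta/\mu)\ge\epsilon^k$. So for every $\mathbf s$ and $x>0$,

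$$\log\mathcal Z_{\mathbf s}\ge\log\hat c_{\mathbf s}(x)-\tfrac12k\mu(x-1)-\omega kd.\tag{25}$$

Conversely, take $m=1$. By part (i), at least half of $e^{L(\rho)}$ comes from matrices with all $|\theta_{ii}/\mu-1|\le\omega$. Such matrices satisfy $(1+\omega)\mu I+W\succ0$ and $\det(\Theta/\mu)\le(1+\omega)^k$. The region for the diagonal has volume at most $\mu^k=e^{o(kd)}$. Therefore

$$L(\rho)\le\log\int\hat c_{\mathbf s}(1+\omega)\,\rho^{\otimes N}(d\mathbf s)+\omega kd\qquad(m=1).\tag{26}$$

*Step 3: Gaussian entries.* For $\rho=\delta_{s_0}$, the quantity $L$ is proportional to $m$, so we may take $m=1$. Let

$$E_k(\ell)=N^{-1}\log\mathbb P(\ell I+W\succ0),$$

where now $W$ has $\mathcal N(0,1/k)$ entries. The relevant value of $\ell$ is $\mu/\sqrt{ks_0}=\sqrt{(1-q)/v}$. It decreases from $2$ to $0$ along the curve. For $0<x\le2$, (25) and (26) become

$$E_k(x\ell)-q(x-1)-\omega q\;\le\;\frac{L(\delta_{s_0})}N+\frac12\log(1-q)\;\le\;E_k((1+\omega)\ell)+\omega q.\tag{27}$$

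Since $\lambda_{\min}(W)\to-2$ (Bai and Yin, 1988), we have $NE_k(\ell')\to0$ for every fixed $\ell'>2$. By passing to subsequences, it suffices to treat the cases $q\to0$ and $q$ bounded away from zero.

If $q\to0$, then $\ell\to2$. Take $x=1+\epsilon$ and use $E_k\le0$. The middle expression in (27) is then at most $\omega q$ in absolute value. Since $\Xi\sim q/2$, this gives $|L(\delta_{s_0})-N\Xi|\le\omega kd$.

For the other case, a change of scale gives

$$E_k(\ell)-\log\ell=C_k+N^{-1}\log\mathbb E_{\mathrm{unif}}\exp\Big(-\frac{k\ell^2}2\sum_{i<j}\theta_{ij}^2\Big).\tag{28}$$

Here $C_k$ does not depend on $\ell$, and the expectation is under the uniform law on correlation matrices. The right side is non-increasing in $\ell$, while $E_k$ is non-decreasing. So $E_k$ is 1-Lipschitz in $\log\ell$.

Let $E$ be a locally uniform subsequential limit of $E_k$. Then $E(2)=0$. Apply (27) at a fixed point of the curve and let $\epsilon\to0$. This gives $E(x\ell)\le E(\ell)+q(x-1)$ for $x$ on both sides of one. Hence $\mathrm dE=q\,\mathrm d\log\ell$ almost everywhere on $(0,2)$. By (7), the function $\Xi+\frac12\log(1-q)$ has the same differential and vanishes at $\ell=2$. We conclude that

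$$E_k(\ell)-\tfrac12\log(1-q)\to\Xi,$$

locally uniformly in $q<1$.

This convergence is uniform up to $q=1$. Indeed, the left side equals $E_k(\ell)-\log\ell-\frac12\log v$, and $\mathbb E_{\mathrm{unif}}\theta_{12}^2=1/(k+1)$ (Joe, 2006). By Jensen's inequality, the last term in (28) lies in $[-\ell^2/2,0]$.

Now (27) with $x=1$ gives $|L(\delta_{s_0})-N\Xi|\le\omega kd$. Together with (24), this proves (ii). ∎

### A.7 Proof of Theorem 1 and Corollary 1

Define

$$R(\mathbf s)=\log c_{\mathbf s}+\frac12\sum_{i<j}\log(1+k\beta s_{ij})-N\,\Xi(\beta).$$

Then $\int e^R\,d\nu_\beta^{\otimes N}=c\,e^{-N\Phi(\pi)}$. It suffices to prove

$$\log\int e^{mR}\,d\nu_\beta^{\otimes N}\le o(N\beta)\quad(m=1,\tfrac32),\qquad\qquad \log c\ge N\Phi(\pi)-o(N\beta).\tag{29}$$

For fixed $k$, $c_{\mathbf s}$ is continuous on $[0,\infty)^N$ and $e^R$ is bounded. Moving an atom of $\nu$ from zero to a sufficiently small positive value, chosen for each $k$, therefore changes the quantities in (29) and in Assumption A as little as we wish. So we may assume $\nu(\{0\})=0$.

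Use the point $\alpha=\beta$ of the curve in A.1. Then $d\asymp k\beta$ and $\mu^2/d=k\beta$. Let $\rho$ be the law of $\mu^2s$ under $\nu_\beta$. Equations (2) and (5) give (8). Moreover $\hat c_{\mu^2\mathbf s}(1)=e^{N\Xi+R(\mathbf s)}$. The first bound in (29) follows from (25) with $x=1$ and Proposition 1(ii), on letting $\epsilon\to0$.

In the same way, (26) gives

$$\log\mathbb P\big((1+\omega)I+W\succ0\big)\ge N\Phi(\pi)-\omega N\beta,$$

where $W$ has independent off-diagonal entries with law $\pi$.

To remove the factor $1+\omega$, fix a small $u>0$ and apply this bound to the law $\tilde\pi$ of $(1+u)\theta$. This law satisfies Assumption A, and its solution of (5) obeys $\tilde\beta\asymp\beta$ uniformly in small $u$. Once $\omega<u$, the probability on the left is at most $c$. Hence $\log c\ge N\Phi(\tilde\pi)-o(N\beta)$.

Finally, $(1+u)^2V((1+u)^2\tilde\beta)=v(\tilde\beta)\le1$. By (2) and the calculation leading to (10), $\log V$ is 2-Lipschitz in $\log\alpha$. So $V\le2$ on $[\tilde\beta,(1+u)^2\tilde\beta]$ for small $u$. Since $(\log\zeta)'=-V/2$,

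$$\Phi(\tilde\pi)=\log\zeta((1+u)^2\tilde\beta)+\Xi(\tilde\beta)\ge\log\zeta(\tilde\beta)+\Xi(\tilde\beta)-3u\tilde\beta\ge\Phi(\pi)-3u\tilde\beta.$$

Letting $u\to0$ proves (29), and hence Theorem 1.

For Corollary 1, take $\pi=\mathrm{Law}(\xi/(x\sqrt k))$ and use that $W$ and $-W$ have the same law. Here $V$ does not depend on $k$ and $V(0)=x^{-2}>1/4$. So Assumption A holds with a constant $\alpha_k$. ∎

## B Section 2 proofs

We use two standard facts. First, the KL divergence from a product measure is at least the sum of the marginal divergences, as in Proposition 4 of Carter and Rossell (2026). Second, suppose that a law gives mass $O(\eta)$ to the non-zero reals. Then any law at KL divergence $o(\eta)$ from it is at TV distance $o(\eta)$. This follows by bounding the squared Hellinger distance by the KL divergence and applying Cauchy–Schwarz away from zero.

### B.1 Proof of Theorem 2

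The density of $p^+(d\mathbf s)$ with respect to $\nu_\beta^{\otimes N}$ is $e^R/\int e^R$. By Jensen's inequality and (29),

$$KL\big(p^+(d\mathbf s)\,\|\,\nu_\beta^{\otimes N}\big)\le2\log\int e^{3R/2}\,d\nu_\beta^{\otimes N}-3\log\int e^R\,d\nu_\beta^{\otimes N}\le o(N\beta).$$

By (29) again, both $\mathbb E_{p^+}e^{R/2}$ and $\mathbb E_{p^+}e^{-R}$ are at most $e^{o(N\beta)}$. Markov's inequality gives $R=o(N\beta)$ in $p^+$-probability. ∎

### B.2 Proof of Theorem 3

Under (6), for every $t>0$,

$$\mathbb E[\xi^2e^{-t\xi^2/2}]\le V(t\eta)\le\frac{\mathbb E[\xi^2e^{-t\xi^2/2}]}{\mathbb E\,e^{-t\xi^2/2}}\le\frac1t.$$

So Assumption A holds with $\alpha_k\asymp\eta$, and $\beta\le4\eta$. Passing to a subsequence, assume that $\beta/\eta\to\beta_0>0$ and $\zeta(\beta)\to\zeta_0>0$.

Use the scaled variables $S_{ij}=k\eta s_{ij}$ and $\xi_{ij}=\sqrt{k\eta}\,\theta_{ij}$. Let $\Pi_k^+$ be $1/\eta$ times the law of $(S_{12},\xi_{12})$ under $p^+$, restricted to $S>0$. The corresponding measure for the tilted prior converges in TV to

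$$\Pi(dS,d\xi)=\zeta_0^{-1}e^{-\beta_0\xi^2/2}\,\mathcal N(d\xi;0,S)\,\nu^\xi(dS),$$

where $\nu^\xi$ is the mixing law of $\xi$. Under $\Pi$, $\xi$ given $S$ is centred Gaussian with variance $v_S=S/(1+\beta_0S)$. By Theorem 2 and the two facts above, the $S$-margin of $\Pi_k^+$ converges in TV to that of $\Pi$.

*Step 1: one test function.* Fix $S_0>0$ and let

$$f(S,\xi)=\mathbb I(0<S\le S_0)\big\{e^{-\xi^2/2}+\tfrac12(1+v_S)^{-3/2}\xi^2\big\}.$$

For small $u>0$, reweighting the prior of one entry by $e^{uf}$ gives another Gaussian scale mixture. To see this, expand $\exp(ue^{-\xi^2/2})$ as a power series. The new law satisfies Assumption A with the same $\alpha_k$.

Apply Theorem 1 to both laws, and bound the minimum (4) for the new law by its value at $\beta$. With $\mathbb E_\beta$ denoting expectation under the tilted prior, Jensen's inequality gives

$$uN\,\mathbb E_{p^+}f\le\log\mathbb E_{p^+}\exp\Big(u\sum_{i<j}f(S_{ij},\xi_{ij})\Big)\le N\log\mathbb E_\beta\,e^{uf}+o(N\eta).$$

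Divide by $uN\eta$, then let $k\to\infty$ and $u\to0$. We obtain

$$\limsup_k\Pi_k^+(f)\le\Pi(f).\tag{30}$$

*Step 2: a row is close to a centred Gaussian vector.* Condition on $\mathbf s$ and on the entries outside row 1. Let $d_1$ be the degree of that row. Its non-zero entries, divided by $\sqrt{s_{1j}}$, form a standard Gaussian vector $U$ conditioned on $Y=U^TAU<1$, for some $A\succ0$.

Let $\kappa\ge0$ be the smallest value for which $\mathcal N_\kappa=\mathcal N(0,(I+2\kappa A)^{-1})$ gives probability at least $1/2$ to $\{Y<1\}$. If $\kappa>0$, then under $\mathcal N_\kappa$ the variable $\kappa Y$ has median $\kappa$ and variance at most $d_1/2$. By Chebyshev's inequality, it lies in $(\kappa-3\sqrt{d_1},\kappa)$ with probability at least $1/4$.

The density of $U$ with respect to $\mathcal N_\kappa$ is proportional to $e^{\kappa Y}\mathbb I(Y<1)$. It is therefore at most $4e^{3\sqrt{d_1}}$, and this also holds if $\kappa=0$.

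Talagrand's (1996) inequality bounds the squared 2-Wasserstein distance from a Gaussian with covariance at most $I$ by twice the KL divergence. Since $\mathbb E_{p^+}d_1=O(k\eta)$, we obtain variables $\xi'_{1j}$ that are conditionally centred Gaussian, with variances $\sigma_j^2\le S_{1j}$, and satisfy

$$\sum_j\mathbb E\big[\mathbb I(0<S_{1j}\le S_0)(\xi_{1j}-\xi'_{1j})^2\big]=O(\sqrt{k\eta})=o(k\eta).$$

*Step 3: conclusion.* For $0<S\le S_0$, the mean of $f$ under $\mathcal N(0,\sigma^2)$ is

$$(1+\sigma^2)^{-1/2}+\tfrac12(1+v_S)^{-3/2}\sigma^2.$$

This is uniformly convex in $\sigma^2\in[0,S_0]$, with its minimum at $v_S$. So (30), Step 2 and the convergence of the $S$-margin imply

$$\sum_j\mathbb E\big[\mathbb I(0<S_{1j}\le S_0)(\sigma_j^2-v_{S_{1j}})^2\big]=o(k\eta).$$

Since $S_0$ is arbitrary, $\Pi_k^+\to\Pi$ weakly.

The density $d\pi^+/d\pi$ at $\theta$ equals $\mathbb P_p(\Theta\succ0\mid\theta_{12}=\theta)/c$. Given the latent variances, this probability is log-concave in $\theta$, because margins of log-concave functions are log-concave (Prékopa, 1973). It is also even, as one sees by changing the sign of row and column 1. So $d\pi^+/d\pi$ is even and non-increasing in $|\theta|$.

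The slab has a positive density. Weak convergence therefore forces $d\pi^+/d\pi$, as a function of $\xi$, to converge to $\zeta_0^{-1}e^{-\beta_0\xi^2/2}$ at every $\xi\ne0$. Scheffé's lemma gives $\mathrm{TV}(\pi^+,\pi_\beta)=o(\eta)$.

Now suppose $\mathbb E\xi^2<\infty$. By monotonicity, the densities are uniformly bounded on $|\xi|\ge1$. Dominated convergence gives $k\,\mathbb E_{p^+}\theta_{12}^2=v(\beta)+o(1)$. The last claim follows from Theorem 1 and the identity

$$KL(p^+\|\pi_\beta^{\otimes N})=-\log c+N\big\{\log\zeta(\beta)+\tfrac12k\beta\,\mathbb E_{p^+}\theta_{12}^2\big\}.\qquad∎$$

### B.3 Proof of Corollary 2

If $\mathbb E\xi^2>1/4$, then $\beta\asymp\eta$, so $\mathrm{TV}(\pi_\beta,\pi)\asymp\eta$. By Theorem 3, $\mathrm{TV}(\pi^+,\pi)\asymp\eta$.

If $\mathbb E\xi^2\le1/4$, rescale $\xi$ to have variance $1/4+u$, which can only decrease $c$. For the rescaled law, Jensen's inequality gives $\log\zeta(\beta)\ge-(1/4+u)\beta/2$. Also $\Xi(\beta)\ge\beta/8$ and $\beta\le4\eta$. Theorem 1 gives $-\log c\le(2u+o(1))N\eta$. Since $u>0$ is arbitrary, $KL(\pi^+\|\pi)\le-N^{-1}\log c=o(\eta)$, and hence $\mathrm{TV}(\pi^+,\pi)=o(\eta)$. ∎

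## C Section 3 proofs

### C.1 Proof of Corollary 3

Almost surely $z_{ij}=\mathbb I(s_{ij}>0)$, so $z$ is a function of $\mathbf s$. By (2) and (5), $\eta_\beta\ge\beta v(\beta)\ge\beta/4$. The first claim follows from Theorem 2 and the data-processing inequality.

The margin of $z_{12}$ therefore has KL divergence $o(\eta_\beta)$ from $\mathrm{Bern}(\eta_\beta)$. By the second fact in Appendix B, $\mathbb P_{p^+}(\theta_{12}\ne0)\sim\eta_\beta$.

For a Gaussian slab we have $\mathbf s=\sigma^2z$, and the formula for $c_z$ is the second part of Theorem 2. ∎
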